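# A SHORT PROOF OF STRONG CONVERGENCE FOR SPLIT EQUALITY OF VARIATIONAL INEQUALITY AND $f,g$-FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Belay, Zegeye and Boikanyo for split equality of variational inequality and $f,g$-fixed point problems in reflexive Banach spaces. The variational inequalities involve uniformly continuous, sequentially weakly continuous, pseudomonotone mappings, the fixed point problems involve Bregman relatively $f,g$-nonexpansive mappings, and a solution is assumed to exist. The proof consists of one estimate for the line search and one recursive inequality. It requires $f$ and $g$ to be strongly convex with Lipschitz gradients, but does not use the original assumption that the strong convexity constants dominate the Lipschitz constants.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J20, 47J25.

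**Keywords:** Bregman distance, $f$-fixed point, Halpern iteration, pseudomonotone mapping, split equality, variational inequality.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a reflexive real Banach space $E$. A mapping $A\colon C\to E^*$ is called

(a) *monotone* if $\langle Ay-Az,y-z\rangle\ge0$ for all $y,z\in C$;

(b) *pseudomonotone* if $\langle Az,y-z\rangle\ge0$ implies $\langle Ay,y-z\rangle\ge0$ for all $y,z\in C$;

(c) *sequentially weakly continuous* if $z_k\rightharpoonup z$ in $C$ implies $Az_k\rightharpoonup Az$, where $\rightharpoonup$ denotes weak convergence.

The solution set of the associated variational inequality is
$$VI(C,A)=\{p\in C:\langle Ap,c-p\rangle\ge0\text{ for all }c\in C\}.$$
For a differentiable $f\colon E\to\mathbb R$, the set of *$f$-fixed points* of $G\colon E\to E^*$ is $F_f(G)=\{p:Gp=\nabla f(p)\}$.

In 2021, Wega and Zegeye [15] approximated common points of such sets, and Boikanyo and Zegeye [3] treated two variational inequalities coupled by a linear equation. In 2023, Belay, Zegeye and Boikanyo [2] combined these problems. Given data $(C,A,f,G)$ and $(D,B,g,K)$ on two spaces, and bounded linear mappings $T,S$ into a third, they sought a point of
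$$\Upsilon=\{(p,q)\in(VI(C,A)\cap F_f(G))\times(VI(D,B)\cap F_g(K)):Tp=Sq\}.\tag{1.1}$$
Their method, Algorithm A below, follows a coupling step with a step of Tseng's type [12] and an average of Halpern's type [8]. Their main result [2, Theorem 3.4] states that, under hypotheses recalled in Section 3, the iterates converge strongly to the Bregman projection of the anchor onto $\Upsilon$.

The only proof of that theorem known to us is the one in [2]. It compares projection residuals for different step sizes, identifies weak limits by a perturbation argument of the kind used in [13] and [14, Lemma 4.4], and ends with two cases based on Maingé's lemma [10]. The sequence lemmas of Saejung and Yotkaew [11] and of He and Yang [9] package such case distinctions, but they concern only this last stage.

**Question 1.1.** *Can the theorem be proved directly, without these devices?*

We show that it can, by means of two observations.

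1. Along a sequence that converges weakly to a non-solution, the projection residual with step $t$ eventually lies between two fixed positive multiples of $t$. This shows both that the line search stops and that the relevant weak limits solve the variational inequality (Lemma 3.1).
2. The Bregman distance to the averaged iterate can be computed exactly. The resulting inequality (Theorem 3.2) gives boundedness and controls every residual at once. Convergence then follows from the minimizing property that defines the projection onto $\Upsilon$ (Theorem 3.3).

Several ingredients are known, and we reprove them for completeness. The three point identity is due to Chen and Teboulle [5]. Lemma 2.1(i) is the usual proximal inequality, and Lemma 2.1(ii) is a dual form of the identity behind Bregman centroids (see [1]). Lemma 2.2 is standard and contains Minty's argument (see [6]). Estimate (3.9) is Tseng's, and both (3.8) and (3.9) have counterparts in [2]. The final scalar recursion is that of Xu [16]. Absorbing a residual divided by $\alpha_n$ into its error term is a known device from work on split feasibility problems. Finally, Dang and Lan [7] used a Lipschitz gradient in place of the monotonicity property of metric projections to analyze a Bregman line search in $\mathbb R^n$.

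## 2. Preliminaries

In this section $E$ is a reflexive real Banach space and $f\colon E\to\mathbb R$ is differentiable, with *Bregman distance*
$$D_f(p,z)=f(p)-f(z)-\langle\nabla f(z),p-z\rangle.$$
We assume that $f$ is strongly convex with Lipschitz gradient. That is, for some $\beta,L>0$ and all $p,z\in E$,
$$D_f(p,z)\ge\frac\beta2\|p-z\|^2,\qquad\|\nabla f(p)-\nabla f(z)\|\le L\|p-z\|.\tag{2.1}$$
In particular, $\langle\nabla f(p)-\nabla f(z),p-z\rangle=D_f(p,z)+D_f(z,p)\ge\beta\|p-z\|^2$.

For $\xi\in E^*$, the function $f-\xi$ is continuous, strictly convex and coercive, so it has exactly one minimizer on each nonempty, closed and convex $Q\subseteq E$. Hence $\nabla f\colon E\to E^*$ is a bijection, whose inverse is the gradient $\nabla f^*$ of the Fenchel conjugate. Likewise, $D_f(\cdot,z)$ has a unique minimizer $P_Q^f(z)$ on $Q$, the *Bregman projection* of $z$. Expanding the definition gives the *three point identity*
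$$D_f(p,z)-D_f(p,y)-D_f(y,z)=\langle\nabla f(y)-\nabla f(z),p-y\rangle.\tag{2.2}$$

A mapping $G\colon E\to E^*$ with $F_f(G)\neq\emptyset$ is *Bregman relatively $f$-nonexpansive* if

(G1) $D_f(p,\nabla f^*(Gz))\le D_f(p,z)$ for all $p\in F_f(G)$ and $z\in E$;

(G2) $p\in F_f(G)$ whenever $z_k\rightharpoonup p$ and $\|\nabla f(z_k)-Gz_k\|\to0$.

**Lemma 2.1.** (i) *If $y=P_Q^f\nabla f^*(\nabla f(z)-\xi)$ and $p\in Q$, then*
$$\langle\xi,y-p\rangle\le\langle\nabla f(y)-\nabla f(z),p-y\rangle,\tag{2.3}$$
$$D_f(p,y)\le D_f(p,z)-\frac\beta2\|y-z\|^2+\langle\xi,p-y\rangle.\tag{2.4}$$

(ii) *If $\nabla f(y)=\sum_{i=1}^Nt_i\nabla f(z_i)$ with $\sum_{i=1}^N t_i=1$, then for all $p\in E$,*
$$D_f(p,y)=\sum_{i=1}^Nt_i\big[D_f(p,z_i)-D_f(y,z_i)\big].\tag{2.5}$$

*Proof.* Inequality (2.3) is the first order optimality condition for the projection. Together with (2.2) and (2.1), it gives (2.4). For (ii), put $z=z_i$ in (2.2), multiply by $t_i$ and sum over $i$. The right-hand sides add up to zero. □

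**Lemma 2.2.** *Let $A\colon C\to E^*$ be continuous and pseudomonotone, and let $G\colon E\to E^*$ be Bregman relatively $f$-nonexpansive.*

(i) *If $p\in C\setminus VI(C,A)$, there are $c,m\in C$ with $\langle Am,p-m\rangle>0$ and $\langle Ap,m-c\rangle>0$.*

(ii) *The sets $VI(C,A)$ and $F_f(G)$ are closed and convex.*

*Proof.* (i) Choose $c\in C$ with $\langle Ap,p-c\rangle>0$. Choose $m$ on the open segment between $p$ and $c$, so close to $p$ that $\langle Am,p-c\rangle>0$. Both $p-m$ and $m-c$ are positive multiples of $p-c$.

(ii) We have
$$VI(C,A)=\{p\in C:\langle Am,m-p\rangle\ge0\text{ for all }m\in C\},$$
$$F_f(G)=\{p\in E:D_f(p,z)-D_f(p,\nabla f^*(Gz))\ge0\text{ for all }z\in E\}.$$
The first equality follows from pseudomonotonicity and (i). The second follows from (G1) and the choice $z=p$. All the displayed inequalities are continuous and affine in $p$. □

## 3. Main results

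We work under the following conditions.

**Condition 3.1.**

(A1) $C$ and $D$ are nonempty, closed and convex subsets of reflexive real Banach spaces $E_1$ and $E_2$, respectively.

(A2) $f\colon E_1\to\mathbb R$ and $g\colon E_2\to\mathbb R$ are differentiable and strongly convex, with Lipschitz gradients.

**Condition 3.2.**

(B1) $A\colon C\to E_1^*$ and $B\colon D\to E_2^*$ are pseudomonotone, sequentially weakly continuous, and uniformly continuous on bounded sets.

(B2) $G\colon E_1\to E_1^*$ is Bregman relatively $f$-nonexpansive, and $K\colon E_2\to E_2^*$ is Bregman relatively $g$-nonexpansive.

(B3) $T\colon E_1\to E_3$ and $S\colon E_2\to E_3$ are bounded and linear, where $E_3$ is a smooth real Banach space. We write $J$ for its normalized duality mapping, so $\langle Jd,d\rangle=\|d\|^2=\|Jd\|^2$ and $J(-d)=-Jd$.

(B4) The set $\Upsilon$ in (1.1) is nonempty.

**Condition 3.3.**

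(C1) $\beta$ is the smaller of the strong convexity constants of $f$ and $g$, and $L$ is a common Lipschitz constant of their gradients.

(C2) $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Each condition follows from the hypotheses of [2, Theorem 3.4]. The further assumptions made there will not be needed (see Remark 3.5).

**Algorithm A** ([2]).

**Initialization:** Fix $\mu\in(0,\beta)$, $l,\gamma,\tau\in(0,1)$ and $\rho>0$. Take an anchor $(x,u)$ and a starting point $(x_1,u_1)$ in $E_1\times E_2$.

**Step 1:** Put $d_n=Tx_n-Su_n$ and take $\gamma_n$ with
$$\gamma_n\ge\rho,\qquad 2\gamma_n\big(\|T^*Jd_n\|^2+\|S^*Jd_n\|^2\big)\le\beta\|d_n\|^2.\tag{3.1}$$
With $\xi_n=\gamma_nT^*Jd_n$ and $\zeta_n=-\gamma_nS^*Jd_n$, set
$$z_n=P_C^f\nabla f^*(\nabla f(x_n)-\xi_n),\qquad w_n=P_D^g\nabla g^*(\nabla g(u_n)-\zeta_n).$$

**Step 2:** For $z\in C$, write $y(z,t)=P_C^f\nabla f^*(\nabla f(z)-tAz)$. Let $\lambda(z)$ be the first number $t$ in the list $\gamma,\gamma l,\gamma l^2,\dots$ for which
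$$t\|Ay(z,t)-Az\|\le\mu\|y(z,t)-z\|.\tag{3.2}$$
Set $\lambda_n=\lambda(z_n)$ and $y_n=y(z_n,\lambda_n)$. Obtain $\eta_n$ and $v_n$ from $w_n$ by the same rule, with $(D,B,g)$ in place of $(C,A,f)$.

**Step 3:** Set
$$\begin{aligned}
a_n&=\nabla f^*\big(\nabla f(y_n)-\lambda_n(Ay_n-Az_n)\big),\\
b_n&=\nabla g^*\big(\nabla g(v_n)-\eta_n(Bv_n-Bw_n)\big),\\
x_{n+1}&=\nabla f^*\big(\alpha_n\nabla f(x)+(1-\alpha_n)[\tau\nabla f(a_n)+(1-\tau)Ga_n]\big),\\
u_{n+1}&=\nabla g^*\big(\alpha_n\nabla g(u)+(1-\alpha_n)[\tau\nabla g(b_n)+(1-\tau)Kb_n]\big).
\end{aligned}$$

Every choice of $\gamma_n$ allowed in [2] satisfies (3.1). If $2\rho(\|T\|^2+\|S\|^2)\le\beta$, one may take $\gamma_n=\rho$ for all $n$.

We start with the line search. The lemma applies equally to $(D,B,g)$.

**Lemma 3.1.** *Assume Conditions 3.1–3.3.*

(i) *The step $\lambda(z)$ exists for every $z\in C$.*

(ii) *If $p_k\in C$, $p_k\rightharpoonup p$ and $\|y(p_k,\lambda(p_k))-p_k\|\to0$, then $p\in VI(C,A)$.*

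*Proof.* Testing (2.3) at $z\in C$ and using strong convexity, we get
$$\beta\|y(z,t)-z\|^2\le t\langle Az,z-y(z,t)\rangle.\tag{3.3}$$
If $z\in VI(C,A)$, this forces $y(z,t)=z$, so $\lambda(z)=\gamma$.

Now let $\{p_k\}\subset C$ be any sequence with a weak limit $p\notin VI(C,A)$. Then $p\in C$, and $\|Ap_k\|\le M$ for some $M>0$ because $Ap_k\rightharpoonup Ap$. Take $c,m$ from Lemma 2.2(i). For large $k$ we have $\langle Am,p_k-m\rangle>0$, and hence $\langle Ap_k,p_k-m\rangle>0$ by pseudomonotonicity. Also, $\langle Ap_k,m-c\rangle\to\langle Ap,m-c\rangle>0$. Adding, and discarding finitely many $k$, we find $\delta>0$ with
$$\langle Ap_k,p_k-c\rangle\ge\delta\quad\text{for all }k.\tag{3.4}$$

Let $0<t\le1$ and $y=y(p_k,t)$. By (3.3), $\|y-p_k\|\le Mt/\beta$, so all these points $y$ lie in one bounded set. By (3.4), and (2.3) tested at $c$,
$$t\delta\le t\langle Ap_k,p_k-y\rangle+t\langle Ap_k,y-c\rangle\le\big(M+L\|c-y\|\big)\|y-p_k\|.$$
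Thus there is $\kappa>0$ such that
$$\kappa t\le\|y(p_k,t)-p_k\|\le\frac M\beta\,t\quad\text{for all }k\text{ and all }t\in(0,1].\tag{3.5}$$

By the upper bound and uniform continuity, there is $t_0\in(0,\gamma]$ such that $\|Ay(p_k,t)-Ap_k\|\le\mu\kappa$ for all $k$ and all $t\in(0,t_0]$. By the lower bound, every such $t$ passes the test (3.2). So $\lambda(p_k)$ exists and is at least $lt_0$, and
$$\|y(p_k,\lambda(p_k))-p_k\|\ge\kappa lt_0>0.$$
This proves (ii) by contraposition. The constant sequence $p_k=z$ gives (i) for $z\notin VI(C,A)$. □

Next we estimate one full iteration. Put $a_n'=\nabla f^*(Ga_n)$ and $b_n'=\nabla g^*(Kb_n)$, and let
$$\begin{aligned}
R_n=\|d_n\|^2&+\|x_n-z_n\|^2+\|z_n-y_n\|^2+\|y_n-a_n\|^2+\|a_n-x_{n+1}\|^2+\|x_{n+1}-a_n'\|^2\\
&+\|u_n-w_n\|^2+\|w_n-v_n\|^2+\|v_n-b_n\|^2+\|b_n-u_{n+1}\|^2+\|u_{n+1}-b_n'\|^2.
\end{aligned}$$
By Lemma 2.2(ii), $\Upsilon$ is closed and convex. Let $(\bar x,\bar u)=P_\Upsilon^h(x,u)$, where $h(p,q)=f(p)+g(q)$. By definition, $(\bar x,\bar u)$ is the minimizer over $\Upsilon$ of
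$$\Phi(p,q)=D_f(p,x)+D_g(q,u)\ge0.$$
Finally, set $\Theta_n=D_f(\bar x,x_n)+D_g(\bar u,u_n)$.

**Theorem 3.2.** *Assume Conditions 3.1–3.3. There is $\sigma>0$ such that, for all $n$,*
$$\Theta_{n+1}\le(1-\alpha_n)(\Theta_n-\sigma R_n)+\alpha_n\big[\Phi(\bar x,\bar u)-\Phi(x_{n+1},u_{n+1})\big].\tag{3.6}$$
*In particular, $\{x_n\}$ and $\{u_n\}$ are bounded.*

*Proof.* Put
$$e_n=\langle\xi_n,\bar x-x_n\rangle+\frac1\beta\|\xi_n\|^2,\qquad e_n'=\langle\zeta_n,\bar u-u_n\rangle+\frac1\beta\|\zeta_n\|^2.$$
Since $T\bar x=S\bar u$, the two pairings add up to $-\gamma_n\|d_n\|^2$. Hence, by (3.1),
$$e_n+e_n'\le-\frac{\gamma_n}2\|d_n\|^2\le-\frac\rho2\|d_n\|^2.\tag{3.7}$$
Apply (2.4) to $z_n$ and use $\langle\xi_n,x_n-z_n\rangle\le\frac1\beta\|\xi_n\|^2+\frac\beta4\|x_n-z_n\|^2$. This gives
$$D_f(\bar x,z_n)\le D_f(\bar x,x_n)-\frac\beta4\|x_n-z_n\|^2+e_n.\tag{3.8}$$

Next apply (2.4) to $y_n$ with $Q=C$ and to $a_n$ with $Q=E_1$, and add:
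$$\begin{aligned}
D_f(\bar x,a_n)\le{}&D_f(\bar x,z_n)-\frac\beta2\big(\|z_n-y_n\|^2+\|y_n-a_n\|^2\big)\\
&+\lambda_n\langle Ay_n,\bar x-y_n\rangle+\lambda_n\langle Ay_n-Az_n,y_n-a_n\rangle.
\end{aligned}$$
The first term on the second line is nonpositive, because $\bar x\in VI(C,A)$ and $A$ is pseudomonotone. The other is at most $\mu\|z_n-y_n\|\,\|y_n-a_n\|$ by (3.2). Therefore
$$D_f(\bar x,a_n)\le D_f(\bar x,z_n)-\frac{\beta-\mu}2\big(\|z_n-y_n\|^2+\|y_n-a_n\|^2\big).\tag{3.9}$$

Lastly, $\nabla f(x_{n+1})$ is a convex combination of the gradients at $x$, $a_n$ and $a_n'$, and $D_f(\bar x,a_n')\le D_f(\bar x,a_n)$ by (G1). So (2.5) and (2.1) give
$$\begin{aligned}
D_f(\bar x,x_{n+1})\le{}&\alpha_n\big[D_f(\bar x,x)-D_f(x_{n+1},x)\big]\\
&+(1-\alpha_n)\Big[D_f(\bar x,a_n)-\frac{\beta\tau}2\|a_n-x_{n+1}\|^2-\frac{\beta(1-\tau)}2\|x_{n+1}-a_n'\|^2\Big].
\end{aligned}$$
Insert (3.9) and (3.8), add the corresponding inequality in $E_2$, and use (3.7). We obtain (3.6) with
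$$\sigma=\tfrac12\min\{\rho,\ \beta/2,\ \beta-\mu,\ \beta\tau,\ \beta(1-\tau)\}.$$
Since $R_n\ge0$ and $\Phi\ge0$, induction gives $\Theta_n\le\max\{\Theta_1,\Phi(\bar x,\bar u)\}$. Boundedness follows from (2.1). □

The next theorem contains [2, Theorem 3.4].

**Theorem 3.3.** *Assume Conditions 3.1–3.3. Then the iterates $(x_n,u_n)$ of Algorithm A converge strongly to $(\bar x,\bar u)=P_\Upsilon^h(x,u)$.*

*Proof.* Fix $\varepsilon>0$. We claim that
$$\Theta_{n+1}\le(1-\alpha_n)\Theta_n+\alpha_n\varepsilon\quad\text{for all large }n.\tag{3.10}$$
Otherwise, (3.6) shows that
$$\Phi(x_{n+1},u_{n+1})+\sigma\,\frac{1-\alpha_n}{\alpha_n}\,R_n<\Phi(\bar x,\bar u)-\varepsilon\tag{3.11}$$
along a subsequence. By boundedness and reflexivity, we may assume that $(x_n,u_n)\rightharpoonup(p,q)$ along it. All limits in the next paragraph are taken along this subsequence.

Since $\Phi\ge0$ and $\alpha_n\to0$, (3.11) forces $R_n\to0$. Thus $z_n$, $a_n$ and $x_{n+1}$ all converge weakly to $p$. As $\|y_n-z_n\|\to0$, Lemma 3.1(ii) gives $p\in VI(C,A)$. As $\|\nabla f(a_n)-Ga_n\|\le L\|a_n-a_n'\|\to0$, (G2) gives $p\in F_f(G)$. In the same way, $u_{n+1}\rightharpoonup q\in VI(D,B)\cap F_g(K)$. Moreover, $d_n\to0$ and $d_n\rightharpoonup Tp-Sq$, so $(p,q)\in\Upsilon$. The function $\Phi$ is convex and continuous, hence weakly lower semicontinuous, and (3.11) yields
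$$\Phi(p,q)\le\Phi(\bar x,\bar u)-\varepsilon.$$
This contradicts the minimality of $(\bar x,\bar u)$ and proves (3.10).

If (3.10) holds for all $n\ge N$, then by (C2),
$$\Theta_{n+1}-\varepsilon\le(\Theta_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j)\longrightarrow0.$$
Since $\varepsilon$ was arbitrary, $\Theta_n\to0$. By (2.1), $x_n\to\bar x$ and $u_n\to\bar u$. □

The argument also proves the monotone variant stated in [2, Corollary 3.5].

**Corollary 3.4.** *If $A$ and $B$ are monotone, Theorem 3.3 holds without the sequential weak continuity in* (B1).

*Proof.* That assumption was used only in Lemma 3.1, to obtain the bound $M$ and (3.4). For the bound, uniform continuity lets us divide each segment $[p,p_k]$ into a number of pieces independent of $k$, on each of which $A$ varies by at most $1$. For (3.4), take $m$ in place of $c$, since
$$\langle Ap_k,p_k-m\rangle\ge\langle Am,p_k-m\rangle\to\langle Am,p-m\rangle>0.\qquad\square$$

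**Remark 3.5.** In [2], the strong convexity constant $\beta_1$ of $f$ must be at least the Lipschitz constant $L_1$ of $\nabla f$, and similarly for $g$. This is needed for the comparison of residuals in [2, Lemma 2.15], and it is very restrictive. Indeed, $D_f(p,z)\le\frac{L_1}2\|p-z\|^2$ always holds, so the assumption forces $D_f(p,z)=\frac{\beta_1}2\|p-z\|^2$. Adding (2.2) at $p$ and at $-p$, with $y=0$, then gives the parallelogram law. Thus $E_1$ and $E_2$ in [2] are necessarily Hilbert spaces, and $f$ and $g$ are quadratic.

Our condition (A2) allows nonquadratic functions, such as $\frac12\|z\|^2+\sqrt{1+\|z\|^2}$ on a Hilbert space. By a theorem of Borchard and Wachsmuth [4], it still implies that $E_1$ and $E_2$ are isomorphic to Hilbert spaces. None of these facts is used above.

**Remark 3.6.** Lemma 3.1 evaluates $A$ only on $C$. The perturbed points in [2, (3.41)] need not lie in $C$, although (B1) defines $A$ only there.

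## 4. Applications

The four problems considered in [2, Section 4] correspond to particular choices of the data.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.3 or Corollary 3.4, Algorithm A converges strongly to the Bregman projection of $(x,u)$ onto the following set.*

(i) *If $E_1=E_2=E_3$ and $T=S=I$:*
$$\{(p,p):p\in VI(C,A)\cap VI(D,B)\cap F_f(G)\cap F_g(K)\}.$$

(ii) *If $C=E_1$ and $D=E_2$:*
$$\{(p,q)\in F_f(G)\times F_g(K):Ap=0,\ Bq=0,\ Tp=Sq\}.$$

(iii) *If $G=\nabla f$ and $K=\nabla g$:*
$$\{(p,q)\in VI(C,A)\times VI(D,B):Tp=Sq\}.$$

(iv) *If $C=E_1$, $D=E_2$, $A=0$ and $B=0$:*
$$\{(p,q)\in F_f(G)\times F_g(K):Tp=Sq\}.$$

*Proof.* In each case the displayed set is $\Upsilon$. □

The algorithm is unchanged, so we refer to [2, Section 5] for a numerical example.

## 5. Conclusions

The convergence theorem of [2] follows from the two-sided estimate (3.5) and the recursion (3.6). Beyond these, the proof uses only the elementary lemmas of Section 2 and textbook facts about convexity and weak convergence. It needs no comparison of residuals for different step sizes, no perturbation of test points, no estimates on conjugate functions, and no case distinction on the monotonicity of $\{\Theta_n\}$. It also shows that the relation imposed in [2] between the strong convexity and Lipschitz constants can be dropped.

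## References

[1] A. Banerjee, S. Merugu, I.S. Dhillon and J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res., **6** (2005), 1705–1749.

[2] Y.A. Belay, H. Zegeye and O.A. Boikanyo, *Approximation methods for solving split equality of variational inequality and $f,g$-fixed point problems in reflexive Banach spaces*, Nonlinear Funct. Anal. Appl., **28**(1) (2023), 135–173.

[3] O.A. Boikanyo and H. Zegeye, *Split equality variational inequality problems for pseudomonotone mappings in Banach spaces*, Stud. Univ. Babeş-Bolyai Math., **66** (2021).

[4] N. Borchard and G. Wachsmuth, *Characterization of Hilbertizable spaces via convex functions*, arXiv:2506.04686 (2025).

[5] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., **3** (1993), 538–543.

[6] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75** (1992), 281–295.

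[7] C.D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, arXiv:1311.2776 (2013).

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013** (2013), Article ID 942315.

[10] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[11] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[12] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

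[13] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

[14] M. Wang, H. Liu and J. Yang, *Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators*, arXiv:2506.07349 (2025).

[15] G.B. Wega and H. Zegeye, *Convergence theorems of common solutions of variational inequality and $f$-fixed point problems in Banach spaces*, Appl. Set-Valued Anal. Optim., **3** (2021), 55–73.

[16] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
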